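\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}

\title{A zero--one law for external summary data in case-control logistic regression with several case types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a binary response, the external mean of the covariates identifies the intercept of a case-control logistic model, whatever the non-zero slope and the non-degenerate covariate distribution may be. We ask whether some list of external means gives the same guarantee when the cases fall into $m$ types and there are $p$ covariates. None does, as soon as $m\geqslant2$ and $p\geqslant2$. For every finite list of Borel functions and almost every slope matrix, there is a covariate distribution under which individual external records identify all the intercepts, while the means leave at least $\min(p,m)-1$ directions unidentified. This number is exact. For bounded covariates and a compact set of generic slopes, the moments up to order $D$ have relative efficiency $1-O(e^{-cD})$ in all but $\min(p,m)-1$ directions, uniformly over intercepts and covariate distributions. Hence each canonical efficiency has maximin value zero or one. The genericity is needed: for slopes on a lattice, only $O(m^{1/p})$ of the $m$ directions can be guaranteed.
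\end{abstract}

\noindent{\em MSC:} 62D05 \ 62J12\\
\noindent{\em Some key words}: Ax--Schanuel theorem; Case-control sampling; Data integration; Identifiability; Label shift; Polytomous logistic regression.

\section{Introduction}\label{intro}

Many case-control studies sample several groups of cases, such as the subtypes of a tumour, together with one group of controls. The usual model for such data is the polytomous logistic regression. Its slopes can be estimated as though the sampling were prospective, but its intercepts and the population proportions of the groups cannot be recovered (Prentice \& Pyke, 1979). Absolute risks therefore require information from outside the study.

For a binary response, little outside information is needed. Qin et al.\ (2015) combined case-control data with covariate-specific prevalences. Quan et al.\ (2024) proved that an external sample of the covariates alone identifies the intercept. Shi et al.\ (2024) replaced that sample by a summary $\E[h(X)]$, which suffices whenever $h(X)$ has different means among cases and controls. For $h(x)=x$ the logistic model forces the two means to differ unless the slope vanishes. One published vector of means thus serves every later binary study of the same population. Shi et al.\ (2024) listed non-binary responses among the possible extensions of their method. Dai \& Shao (2026) treat multinomial logistic regression with a different kind of external information, namely fitted class probabilities.

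Recovering several class proportions from feature means is also studied under the name of label shift. Lipton et al.\ (2018) and Dussap et al.\ (2023) obtain error bounds by assuming that the class means of the features are linearly independent. Given linearly independent class distributions, the assumption holds for the infinite-dimensional features of a characteristic kernel (Dussap et al., 2023) and for the true class probabilities (Garg et al., 2020). Neither is a finite list that can be published before the slopes are known. To our knowledge, whether the logistic model allows such a list has not been asked.

In this paper, we answer this question and find the exact size of the loss. With $m$ case types and $p$ covariates, every finite list can fail to identify $\min(p,m)-1$ directions of the class proportions. The list may be arbitrarily long and discontinuous, and the slopes may be known in advance to within an arbitrarily small ball. Conversely, for generic slopes, ordinary moments are nearly as efficient as individual records in all the remaining directions, uniformly over covariate distributions on a given box. So a finite summary can replace the records with a guarantee precisely when there is one case type or one covariate.

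By convex duality, the negative result is related to representing the signs of a family of functions in a fixed linear space. Minsky \& Papert (1969) showed that polynomials of bounded degree cannot do this for intersections of two half-spaces. Bun \& Juvekar (2026) proved that arbitrary features for these sets must be exponentially many in the dimension. Our setting has fixed dimension and smooth boundaries that vary in an arbitrarily small family. As in their work, we smooth by averaging and pass to lowest-order Taylor terms. The passage from Baire measurability to smoothness follows the pattern of regularity theory for functional equations (J\'arai, 2005). A Wronskian depending polynomially on a slope was used by Timorin (2011) for maps that send lines into hyperplanes. The positive result rests on the transcendence theorem of Ax (1971).

Section \ref{method} introduces the model and the measure of efficiency. Section \ref{theory} states the results, Section \ref{numer} gives an exact example, and Section \ref{conclu} discusses their scope. The proofs are in the Appendix.

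\section{Method}\label{method}

\subsection{Notation and set-up}

Let $Y\in\{0,1,\ldots,m\}$, where $0$ marks the controls. Let $X$ have distribution $F$ on a compact box $\cX\subset\R^p$ with non-empty interior. The model is
\begin{equation}\label{model}
\mathsf{P}(Y=k\mid X=x)=\frac{\exp(\alpha_k+\beta_k^\top x)}{\sum_{j=0}^m\exp(\alpha_j+\beta_j^\top x)},\qquad \alpha_0=0,\quad\beta_0=0.
\end{equation}
Write $B$ for the $m\times p$ matrix with rows $\beta_1^\top,\ldots,\beta_m^\top$. Put $\pi_k=\mathsf{P}(Y=k)$, and let $F_k$ be the distribution of $X$ given $Y=k$. The internal data are independent samples from $F_0,\ldots,F_m$. The external study supplies $\mu=\E[h(X)]$, or a sample mean estimating it. Here $h:\R^p\to\R^q$ is any Borel map with $q$ finite, and we call it a summary. Identifiability always refers to $(F_0,\ldots,F_m,\mu)$.

\subsection{Identifiability issue}

With $Z_k=\int e^{\beta_k^\top x}dF_0(x)$, Bayes' formula gives
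\begin{equation}\label{tilt}
\frac{dF_k}{dF_0}(x)=\frac{e^{\beta_k^\top x}}{Z_k},\qquad
\alpha_k=\log\frac{\pi_k}{\pi_0Z_k},\qquad F=\sum_{k=0}^m\pi_kF_k .
\end{equation}
Conversely, any $B$, any $F_0$ and any positive probability vector $\pi$ define a model through (\ref{tilt}). The internal data do not depend on $\pi$, and identifying the intercepts amounts to identifying $\pi$.

Let $\mu^k=\int h\,dF_k$. The values of $\pi$ compatible with the data solve $\sum_k\pi_k\mu^k=\mu$. They form a convex set of dimension
\begin{equation}\label{defect}
\Delta_h=\dim\Big\{v\in\R^{m+1}:\ \sum_kv_k=0,\ \sum_kv_k\mu^k=0\Big\}.
\end{equation}
When $m=1$ and $h(x)=x$, the number $Z_1\beta_1^\top(\mu^1-\mu^0)$ is the covariance under $F_0$ of $\beta_1^\top X$ and $e^{\beta_1^\top X}$. It is positive unless $\beta_1^\top X$ is constant, and then $\Delta_h=0$. This is the binary guarantee.

\subsection{Relative efficiency}

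To measure the information in the external study, we regard $F_0,\ldots,F_m$ as known. For a direction $v$ with $\sum_kv_k=0$, the score of one external record is $S_v=\sum_kv_k\,dF_k/dF$. Let $\Pi$ be the projection in $L^2(F)$ onto the span of $1$ and the components of $h$. Let $V^+$ be the Moore--Penrose inverse of the covariance matrix of $h(X)$. Since $\E S_v=0$ and $\E[S_vh(X)]=\sum_kv_k\mu^k$, the information per record in the individual data and in the optimally weighted sample mean are
\[
\cI(v)=\E S_v^2,\qquad
\cI_h(v)=\Big(\sum_kv_k\mu^k\Big)^\top V^+\Big(\sum_kv_k\mu^k\Big)=\E(\Pi S_v)^2 .
\]
When $\cI$ is positive definite, let $1\geqslant\lambda_1(h)\geqslant\cdots\geqslant\lambda_m(h)\geqslant0$ be the eigenvalues of $\cI_h$ relative to $\cI$. We call them the canonical efficiencies. They are the squared canonical correlations between $h(X)$ and the vector of risks (\ref{model}). Exactly $\Delta_h$ of them are zero.

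\section{Theoretical results}\label{theory}

Put $s=\min(p,m)$. We use the following conditions.

\medskip
\noindent{\it Condition 1}. \ $F$ is not concentrated on a hyperplane, and $\E\|h(X)\|^2<\infty$.

\noindent{\it Condition 2}. \ The measures $F_0,\ldots,F_m$ are linearly independent.

\noindent{\it Condition 3}. \ For every integer $s\times m$ matrix $N$ of rank $s$, the matrix $NB$ has rank $s$.
\medskip

\noindent A model satisfying {\it Conditions 1} and {\it 2} is called regular. In a regular model the internal data identify $B$, the form $\cI$ is positive definite, and individual external records identify $\pi$. {\it Condition 2} holds whenever $F$ has a density and $\beta_0,\ldots,\beta_m$ are distinct. {\it Condition 3} excludes countably many proper algebraic sets, so almost every $B$ satisfies it. For $m\leqslant p$ it says only that $B$ has rank $m$.

The first theorem shows that every summary can fail.

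\begin{thm}\label{thm1}
Let $p,m\geqslant2$. Let $h$ be a summary, $U\subset\cX$ an open ball, and $0<\epsilon<1$. There is a non-zero polynomial $Q$ with the following property. Whenever $Q(B)\neq0$, there is a finitely supported $F_0$ on $U$ such that, for every $\pi$,
\begin{enumerate}
\item[(i)] the model is regular;
\item[(ii)] $\mu^0,\ldots,\mu^s$ lie on one line, so that $\Delta_h\geqslant s-1$;
\item[(iii)] $\mu^1=\vartheta\mu^0+(1-\vartheta)\mu^2$ for some $\vartheta\in(1-\epsilon,1)$.
\end{enumerate}
If $h$ is continuous on $U$, then $F_0$ can be taken instead to have a smooth density on $U$. If $h$ is real-analytic on $\R^p$, it can be taken to have a smooth positive density on $\cX$.
\end{thm}

\noindent Some exceptional slopes must be allowed. For a known $B$, the summary with components $e^{\beta_k^\top x}$ has $\Delta_h=0$ in every regular model, because the Gram matrix of these functions is non-singular. Theorem \ref{thm1} says that the slopes served in this way by one summary lie in an algebraic hypersurface.

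The second theorem shows that the loss need not exceed $s-1$ directions. Let $h_D$ list the monomials in $x$ of degrees $1,\ldots,D$.

\begin{thm}\label{thm2}
Let $p,m\geqslant1$, and let $\cB$ be a compact set of matrices satisfying {\it Condition 3}. There are an open set $\cN\supset\cB$ and constants $K,c>0$, depending only on $\cB$ and $\cX$, such that
\[
\lambda_{m-s+1}(h_D)\geqslant1-Ke^{-cD}
\]
for all $D\geqslant1$ and all regular models with $B\in\cN$.
\end{thm}

\noindent No lower bound is imposed on the class proportions or on $\cI$. Ordinary polynomial approximation of the scores controls only the absolute loss of information. By Theorem \ref{thm1}, a uniform relative bound is false for the next eigenvalue.

The two theorems determine the best guarantee for each canonical efficiency.

\begin{cor}\label{cor1}
Let $\cB$ be as in Theorem \ref{thm2} and have positive Lebesgue measure. Let $h$ range over all summaries, and let the inner extrema range over regular models with $B\in\cB$. Then
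\[
\sup_h\,\inf\lambda_j(h)=
\begin{cases}1,&j\leqslant m-s+1,\\ 0,&j>m-s+1,\end{cases}
\qquad\text{and}\qquad
\min_h\,\max\Delta_h=\min(p,m)-1 .
\]
\end{cor}

\noindent Every open set of slope matrices contains such a $\cB$. The lost directions depend on the model, and they can involve the marginal case proportion itself.

\begin{cor}\label{cor2}
Let $p,m\geqslant2$, let $h$ be a summary, and let $\cB$ have positive Lebesgue measure. Let $T$ be any estimator based on internal samples of any sizes and on the exact value of $\mu$. Over regular models with $B\in\cB$,
\[
\sup\E\big|T-\mathsf{P}(Y\neq0)\big|\geqslant1/2 .
\]
\end{cor}

\noindent The constant $T=1/2$ attains this bound without using any data.

Finally, {\it Condition 3} cannot be dropped. Integer relations among the slopes can destroy almost all directions.

\begin{thm}\label{thm3}
Let $p\geqslant2$, $d\geqslant1$ and $m+1=\binom{d+p}{p}$. Suppose that $\beta_0,\ldots,\beta_m$ are the vectors $n_1\beta_1+\cdots+n_p\beta_p$ with non-negative integers $n_i$ of sum at most $d$. For every summary $h$, and all $(\beta_1,\ldots,\beta_p)$ outside an algebraic hypersurface depending on $h$, there is a regular model with $\Delta_h\geqslant m-d$. The statements on $F_0$ in Theorem \ref{thm1} concerning support and density apply here too.
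\end{thm}

\noindent Thus at most $d\leqslant\{p!\,(m+1)\}^{1/p}$ directions survive. For $p=2$ and $m=14$, Theorem \ref{thm2} guarantees $13$ directions near generic slopes, while no summary guarantees more than $4$ over the slopes of Theorem \ref{thm3}.

\section{Numerical results}\label{numer}

We give an example that can be checked by hand. Take two binary exposures, two case types and $h(x)=x$. The odds ratios of the exposures are $(2,1/4)$ for the first type and $(1/4,2)$ for the second. Then $B$ is non-singular, and there are two external means for two unknown intercepts. Table \ref{tab} lists a control distribution and the case distributions implied by (\ref{tilt}).

\begin{table}[htbp]
\centering
\caption{A regular model in which the covariate means identify neither intercept}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
 & $(0,0)$ & $(1,0)$ & $(0,1)$ & $(1,1)$ & $\mu^k$\\ \midrule
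Controls & $9/28$ & $9/28$ & $9/28$ & $1/28$ & $(5/14,\ 5/14)$\\
Type 1 & $36/119$ & $72/119$ & $9/119$ & $2/119$ & $(74/119,\ 11/119)$\\
Type 2 & $36/119$ & $9/119$ & $72/119$ & $2/119$ & $(11/119,\ 74/119)$\\
\bottomrule
\end{tabular}
\end{table}

Here $\mu^0=(\mu^1+\mu^2)/2$. Every population $\pi=(1-\tau,\tau/2,\tau/2)$ with $0<\tau<1$ has external mean $(5/14,5/14)$, while $\alpha_1=\alpha_2=\log[8\tau/\{17(1-\tau)\}]$ runs through the real line. Individual records identify $\tau$, because the frequency of double exposure falls from $3.6\%$ to $1.7\%$ as $\tau$ increases. Publishing $\E(X_1X_2)$ repairs this example. Theorem \ref{thm1} shows that, once the covariates range over a box, no finite number of such repairs is enough.

\section{Concluding remarks}\label{conclu}

The guarantee behind the method of Shi et al.\ (2024) is special to one case type or one covariate. Otherwise, affine independence of the class means is a separate assumption, whichever finite summary is published. It involves only $F_0,\ldots,F_m$, so it can be examined with the internal data.

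Our negative results concern the worst case. For any one regular model, a long enough list of moments identifies the intercepts. The unfavourable distributions depend on $h$. For a rich summary they may lie close to a curve, and then even the individual-level information in the lost directions is small, though positive. The results also assume that $h$ is fixed in advance. An external study that can be queried after the slopes have been estimated is not subject to them. We have not determined whether the number $d$ in Theorem \ref{thm3} is optimal.

\appendix
\section{Appendix}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm3}}\label{a1}

The plan is to find a curve along which the functions $e^{\beta_k^\top x}$ satisfy many linear relations, while the components of $h$ satisfy no new ones. We then spread $F_0$ slightly around that curve. Up to the end of Lemma \ref{lem4}, we fix $p\geqslant2$ and $d\geqslant1$, and $B$ is an invertible $p\times p$ matrix. Theorem \ref{thm1} needs only $d=1$.

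We use two facts on Baire category (Kechris, 1995, Theorems 8.38 and 8.41). A Borel map has a continuous restriction to some dense $G_\delta$ set. A meagre subset of a product of Euclidean open sets has meagre sections outside a meagre set (the Kuratowski--Ulam theorem).

Choose a dense $G_\delta$ set $G\subset U$ such that $h|_G$ is continuous, with $G=U$ if $h$ is continuous on $U$. Replace $U$ by a sub-ball, and $G$ by its part in that ball, so as to minimize the dimension $r$ of the span of $1,h_1,\ldots,h_q$ restricted to $G$. Select a basis $u=(u_1,\ldots,u_r)^\top$ from these functions, with $u_1=1$. By minimality,
\begin{equation}\label{span}
u(G\cap U')\text{ spans }\R^r\text{ for every non-empty open }U'\subset U.
\end{equation}

Fix $1=a_1<a_2<\cdots<a_p$ and $I=(-1/(2a_p),1/(2a_p))$. For $t\in I$ define
\[
\ell(t)=\big(\log(1+a_1t),\ldots,\log(1+a_pt)\big)^\top,\qquad\gamma(t)=B^{-1}\ell(t).
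\]
The functions $t,\ell_1(t),\ldots,\ell_p(t)$ are algebraically independent. Indeed, analytic continuation around the points $-1/a_k$ turns a polynomial identity $P(t,\ell(t))=0$ into $P(t,\ell(t)+2\pi\mathrm{i}n)=0$ for all $n\in\mathbb{Z}^p$, which forces $P=0$.

Put $\rho=rd$ and
\[
g(x)=\big(e^{j\beta_1^\top x}\big)_{j=0}^{d-1},\qquad\tilde u(x)=u(x)\otimes g(x)\in\R^\rho .
\]
Call $B$ \emph{exceptional} if, for every $y\in\R^p$, the vectors $\tilde u(y+\gamma(t))$ with $t\in I$ and $y+\gamma(t)\in G$ fail to span $\R^\rho$. We shall show that exceptional matrices are rare. The first lemma is a standard fact about Wronskians.

\begin{lem}\label{lem1}
Let $H$ be a $C^n$ matrix function with $n$ rows on a Euclidean open set. Suppose that the values of its columns span $\R^n$ over every non-empty open subset. Then, at some point, the columns of its partial derivatives of order less than $n$ span $\R^n$.
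\end{lem}

\noindent{\it Proof:} \ For $0\leqslant j\leqslant n$, let $E_j(x)$ be the span of the columns of the derivatives of order at most $j$. Pass to a ball on which all their dimensions are constant. These $n+1$ dimensions are non-decreasing and lie in $\{1,\ldots,n\}$, so $E_j=E_{j+1}$ for some $j<n$. The derivatives of a local frame of $E_j$ then lie in $E_j$, so $E_j$ is constant. It contains the columns of $H$ over the ball and therefore equals $\R^n$.\qed

\medskip
The next lemma replaces Borel functions by smooth objects. A \emph{field} $L$ is a continuous map whose values are linear subspaces of a fixed dimension. Its regularity is that of the orthogonal projection $P_L$. For $(x,t)\in U\times I$ we write $y=x-\gamma(t)$.

\begin{lem}\label{lem2}
Let $B$ be exceptional. Every non-empty open subset of $U\times I$ contains a non-empty open set $\Omega$ with the following property. There are $C^\rho$ fields $L$ and $M$, defined at the $x$-values and the $y$-values of $\Omega$ respectively, such that on $\Omega$
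\begin{equation}\label{pair}
\tilde u(x)\in L(x)\ \text{ if }x\in G,\qquad L(x)\subset M(y),\qquad M(y)\neq\R^\rho .
\end{equation}
\end{lem}

\noindent{\it Proof:} \ At first we allow $L$ and $M$ to be undefined on meagre sets, and require each relation in (\ref{pair}) wherever its terms are defined. We call such fields a pair. We improve a pair in finitely many steps, shrinking $\Omega$ each time.

{\it Step 1: two operations.} Let $L$ be undefined on the meagre set $N$. Choose a ball $T$ and an open interval $J$ such that $(y+\gamma(t),t)\in\Omega$ for all $y\in\bar T$ and $t\in\bar J$. Let $N'$ consist of those $y\in T$ for which $\{t\in J:y+\gamma(t)\in N\}$ is not meagre. By the Kuratowski--Ulam theorem, $N'$ is meagre. For $y\in T\setminus N'$ set
\[
M'(y)=\sum_{t\in J:\ y+\gamma(t)\notin N}L(y+\gamma(t)).
\]
Let $y_i\to y$ in $T\setminus N'$. The values of $t$ that occur in the sums for $y$ and for all $y_i$ are dense in $J$. By continuity of $L$ they already generate $M'(y)$. So every vector in $M'(y)$ is a limit of vectors in $M'(y_i)$. It follows that $\dim M'$ is maximal on a relatively open subset of $T\setminus N'$, and that $M'$ is continuous there. Shrink $T$ so that $M'$ is a field, and replace $\Omega$ by the set corresponding to $T\times J$.

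We have $L(x)\subset M'(y)$ by definition. If $(L,M)$ was a pair, then $M'\subset M$ where both are defined, so $(L,M')$ is a pair. The same construction produces a first pair from $L(x)=\R\tilde u(x)$, $x\in G$. In that case $M'\neq\R^\rho$ because $B$ is exceptional.

The dual operation applies the construction to $M^\perp$ and $-\gamma$. It gives
\[
L'(x)^\perp=\sum_tM(x-\gamma(t))^\perp ,
\]
and $L(x)\subset L'(x)\subset M(y)$ where defined. Thus $\tilde u(x)\in L'(x)$ off a meagre set. By continuity this holds at every $x\in G$ where $L'$ is defined. Hence $(L',M)$ is a pair. We alternate the two operations, so that the output of each is the input of the next.

{\it Step 2: the meagre sets disappear.} Call a set $N$ $0$-thin if it is empty. For $j\geqslant1$, call it $j$-thin if
\[
\{(t_1,\ldots,t_j)\in I^j:\ x\pm\gamma(t_1)\pm\cdots\pm\gamma(t_j)\in N\}
\]
is meagre for every $x\in\R^p$ and every choice of signs. For $j=p$, the Jacobian of this map is a non-zero multiple of the Cauchy determinant $\det\{(a_k^{-1}+t_i)^{-1}\}$. It does not vanish when the $t_i$ are distinct. Hence every meagre set is $p$-thin. If $N$ is $j$-thin with $j\geqslant1$, then $N'$ is $(j-1)$-thin. This is immediate for $j=1$ and follows from the Kuratowski--Ulam theorem otherwise. From the $p$th operation on, therefore, every new field is defined and continuous on the whole of its open domain.

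{\it Step 3: each further operation gains $1/p$ of a derivative.} Suppose that $P_L$ is continuous on its open domain and lies in the local Sobolev space $W^{\sigma,2}_{\rm loc}$. This is true for $\sigma=0$. Let $\chi$ be smooth, positive on $J$ and zero elsewhere. Put
\[
R(y)=\int\chi(t)P_L(y+\gamma(t))\,dt .
\]
The integrand is continuous and positive semi-definite, so the range of $R(y)$ is $M'(y)$.

The vectors $\gamma'(t),\ldots,\gamma^{(p)}(t)$ are linearly independent, by a Vandermonde determinant in the distinct non-zero numbers $a_k/(1+a_kt)$. Van der Corput's estimate (Stein, 1993, Chapter VIII, Section 3.2) gives
\[
\Big|\int\chi(t)e^{\mathrm{i}\xi^\top\gamma(t)}dt\Big|\leqslant K(1+\|\xi\|)^{-1/p}.
\]
Multiply $P_L$ by a smooth cut-off equal to one on $\bar T+\gamma(\bar J)$ and take Fourier transforms. This shows that $R\in W^{\sigma+1/p,2}_{\rm loc}(T)$.

The matrix $R$ is continuous and has constant rank. So $P_{M'}$ is locally a smooth function of $R$, namely the spectral projection for the eigenvalues away from zero. Composition with a smooth function preserves the class of continuous $W^{\sigma',2}_{\rm loc}$ maps for every $\sigma'>0$ (Taylor, 1991, Section 3.1). Thus $P_{M'}\in W^{\sigma+1/p,2}_{\rm loc}$. The dual operation has the same gain. After finitely many operations, Sobolev embedding makes both fields $C^\rho$.\qed

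\begin{lem}\label{lem3}
There is a non-zero polynomial $Q$ on the $p\times p$ matrices that vanishes at all singular and all exceptional matrices.
\end{lem}

\noindent{\it Proof:} \ We first choose a smooth substitute for $u$ that does not depend on $B$. Consider the $C^\rho$ fields of subspaces of $\R^r$, defined on sub-balls of $U$, that contain $u(x)$ for $x\in G$. The constant field $\R^r$ is one of them. Choose one of least dimension, say $L_*$ on $U_*$. After shrinking $U_*$, let the columns of $H(x)$ be a $C^\rho$ frame of $L_*$. For any $C^\rho$ matrix function $\Gamma$ on an open set $U'\subset U_*$,
\begin{equation}\label{minimal}
\Gamma u=0\text{ on }G\cap U'\quad\Longrightarrow\quad\Gamma H=0\text{ on }U'.
\end{equation}
Indeed, $\Gamma H$ has locally constant rank on a dense open set. There $L_*\cap\ker\Gamma$ is locally a $C^\rho$ field containing $u$, so it equals $L_*$. Continuity gives (\ref{minimal}).

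Let $\bar g(\tau)=((1+\tau)^j)_{j=0}^{d-1}$. For $(x,t)\in U_*\times I$ and any $p\times p$ matrix $A$, let $W(x,t,A)$ consist of the blocks
\[
\frac{\partial^i}{\partial\tau^i}\Big[H\big(x+A\{\ell(\tau)-\ell(t)\}\big)\otimes\bar g(\tau)\Big]_{\tau=t},\qquad0\leqslant i<\rho,
\]
placed side by side. This matrix has $\rho$ rows. It is continuous in $(x,t)$ and, by the chain rule, polynomial in $A$.

Suppose that $B$ is exceptional, and take $\Omega\subset U_*\times I$ from Lemma \ref{lem2}. Apply (\ref{minimal}) to $\Gamma(x)\xi=P_{L^\perp}(x)\{\xi\otimes g(x)\}$. The columns of $H(x)\otimes g(x)$ then lie in $L(x)\subset M(y)$ on $\Omega$. For fixed $y$, the vector $g(y+\gamma(\tau))$ is $\bar g(\tau)$ multiplied by an invertible diagonal matrix that does not depend on $\tau$. So the columns of $H(y+\gamma(\tau))\otimes\bar g(\tau)$ stay in a fixed proper subspace for $\tau$ near $t$. Such sets $\Omega$ have dense union, and continuity gives
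\begin{equation}\label{rank}
\operatorname{rank}W(x,t,B^{-1})<\rho\qquad\text{for all }(x,t)\in U_*\times I.
\end{equation}

Next we find one triple $(x,t,A)$ at which $W$ has rank $\rho$. By (\ref{span}) and Lemma \ref{lem1}, there is $x_0\in U_*$ at which no row function $c^\top H$ with $c\neq0$ vanishes to order $r$ or more. Choose a basis $c_1,\ldots,c_r$ of $\R^r$ adapted to the filtration by order of vanishing at $x_0$. Let $P_i$ be the lowest homogeneous Taylor term of $c_i^\top H$, and let $n_i<r$ be its degree. The row-valued polynomials $P_1,\ldots,P_r$ are linearly independent. As $\eta\downarrow0$,
\[
\eta^{-n_i}c_i^\top H(x_0+\eta\xi)\longrightarrow P_i(\xi)
\]
in $C^\rho$ on compact sets.

By algebraic independence, the $\rho$ analytic row functions $P_i(\ell(\tau))(1+\tau)^j$, $1\leqslant i\leqslant r$, $0\leqslant j<d$, are linearly independent on every subinterval of $I$. By Lemma \ref{lem1}, their derivatives of order less than $\rho$ form a matrix of rank $\rho$ at some $t\in I$. That matrix is the limit, after invertible row operations, of $W(x_0+\eta\ell(t),t,\eta\,\mathrm{Id})$. The latter therefore has rank $\rho$ for small $\eta$.

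Fix such a point $(x,t)$. Some $\rho\times\rho$ minor $Q_0(A)$ of $W(x,t,A)$ is a non-zero polynomial. By (\ref{rank}), the polynomial $Q(B)=(\det B)^{1+\deg Q_0}Q_0(B^{-1})$ has the required properties.\qed

\medskip
We now construct $F_0$. Given $y\in\R^p$, put
\[
z_k(x)=e^{\beta_k^\top(x-y)}\quad(1\leqslant k\leqslant p),\qquad
w_k=\frac{z_k-1}{a_k}-(z_1-1)\quad(2\leqslant k\leqslant p).
\]
The map $w=(w_2,\ldots,w_p)$ is a submersion. It vanishes on the curve $y+\gamma(t)$, where $z_k=1+a_kt$. For a multi-index $b$, let $\psi_b(\xi)=\xi^b-\kappa_b$, where $\kappa_b$ is the average of $\xi^b$ over $[-1,1]^{p-1}$.

\begin{lem}\label{lem4}
Let $Q(B)\neq0$, and let a finite list of linearly independent real-analytic functions on $\R^p$ be given. There are $y\in\R^p$, $\eta>0$ and a finitely supported distribution $F_0$ on $U$ such that the list is linearly independent in $L^2(F_0)$, $\int z_2\,dF_0<2$, and
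\begin{equation}\label{orth}
\int z_1^j\,\psi_b(w/\eta)\,(1,h^\top)\,dF_0=0,\qquad0\leqslant j<d,\quad1\leqslant|b|\leqslant d .
\end{equation}
For continuous or analytic $h$, the distribution $F_0$ can instead have a density as in Theorem \ref{thm1}.
\end{lem}

\noindent{\it Proof:} \ Since $B$ is not exceptional, there are $y$ and points $x_1,\ldots,x_\rho\in G$ on the curve $y+\gamma(I)$ such that the $\tilde u(x_i)$ form a basis of $\R^\rho$. These points lie in the open set $O=U\cap\{z_2<2\}$.

Say that a set of vectors positively spans a space if every element of the space is a non-negative combination of them. For finite sets this property is stable under small perturbations. Let $\psi=(\psi_b)_{1\leqslant|b|\leqslant d}$. Every non-trivial linear combination of its components is a non-zero polynomial with mean zero on the cube, so it takes both signs. By separation of convex sets, finitely many values $\psi(\xi_l)$ positively span the target space of $\psi$. Then the vectors $\psi(\xi_l)\otimes\tilde u(x_i)$ positively span the tensor product.

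The map $w$ is a submersion with $w(x_i)=0$, and $G$ is dense. So for small $\eta$ we can choose $x_{il}\in G\cap O$ such that $x_{il}\to x_i$ and $w(x_{il})/\eta\to\xi_l$ as $\eta\downarrow0$. Put
\[
\Psi(x)=\psi(w(x)/\eta)\otimes\tilde u(x).
\]
Because $\tilde u|_G$ is continuous, the vectors $\Psi(x_{il})$ positively span the tensor product when $\eta$ is small. Fix such an $\eta$.

Let $\nu$ be a non-zero measure with finite support in $G\cap O$ on which the given list is linearly independent. It exists because $G$ is dense in $O$. Add non-negative masses at the $x_{il}$ to make the integral of $\Psi$ zero, and normalize to obtain $F_0$. On $G$, the vector $(1,h^\top)$ is a linear function of $u$. The components of $g$ are positive multiples of the $z_1^j$. This proves (\ref{orth}).

If $h$ is continuous on $U$, take $\nu$ to have a smooth density supported in $O$. Replace the point masses at the $x_{il}$ by smooth bumps, narrow enough that their integrals of $\Psi$ still positively span. If $h$ is analytic, then $(1,h^\top)$ is the same linear function of $u$ on all of $\R^p$. Apply the correction by bumps also to Lebesgue measure on $\cX$. Add a small multiple of the result to the preceding $F_0$ and normalize. This preserves $\int z_2\,dF_0<2$.\qed

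\medskip
\noindent{\it Proof of Theorem \ref{thm1}:} \ Take $d=1$ and $a_2=2/\epsilon$. If $m\geqslant p$, apply the lemmas to the first $p$ rows of $B$. If $m<p$, append $p-m$ fixed rows, chosen so that the polynomial of Lemma \ref{lem3} remains non-zero as a function of the first $m$ rows. In both cases multiply the polynomial by $\prod_{0\leqslant j<k\leqslant m}\|\beta_j-\beta_k\|^2$.

In Lemma \ref{lem4}, use the list consisting of the coordinate functions and $e^{\beta_k^\top x}$, $0\leqslant k\leqslant m$. This gives (i). Since $\kappa_b=0$ for $|b|=1$, equation (\ref{orth}) reads $\int w_k(1,h^\top)\,dF_0=0$. For $2\leqslant k\leqslant s$, with $\zeta_k=\int z_k\,dF_0$, it follows that
\[
a_k\zeta_1=a_k-1+\zeta_k,\qquad
\mu^1=\frac{(a_k-1)\mu^0+\zeta_k\mu^k}{a_k-1+\zeta_k}.
\]
So each $\mu^k$ with $k\leqslant s$ is an affine combination of $\mu^0$ and $\mu^1$, which proves (ii). For $k=2$, the bound $\zeta_2<2$ shows that the weight of $\mu^0$ exceeds $(a_2-1)/(a_2+1)>1-\epsilon$. This proves (iii).\qed

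\medskip
\noindent{\it Proof of Theorem \ref{thm3}:} \ Apply Lemma \ref{lem4} to the matrix with rows $\beta_1^\top,\ldots,\beta_p^\top$. This matrix is invertible, so all $m+1$ slopes are distinct. The list used in the preceding proof makes the model regular.

The functions $dF_k/dF_0$ are positive multiples of the monomials in $z$ of degree at most $d$. Hence each polynomial in $z$ of degree at most $d$ equals $\sum_kv_k\,dF_k/dF_0$ for a unique $v$. If the polynomial is orthogonal to $(1,h^\top)$ under $F_0$, then $v$ belongs to the space in (\ref{defect}). Now $(z_1,w)$ is an invertible affine function of $z$. So the polynomials $z_1^j\psi_b(w/\eta)$ with $|b|\geqslant1$ and $j+|b|\leqslant d$ are linearly independent. There are $\binom{d+p}{p}-(d+1)=m-d$ of them, and (\ref{orth}) applies to each.\qed

\subsection{Proof of Theorem \ref{thm2} and the corollaries}\label{a2}

In the next two lemmas $m\geqslant p$. For a real $p\times(m+1)$ matrix $C$ with orthonormal rows, put $\theta=(B,C)$ and
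\[
\Phi(x;\theta)=C\big(1,e^{\beta_1^\top x},\ldots,e^{\beta_m^\top x}\big)^\top .
\]
The letter $K$ denotes constants that may change from line to line. We use two published results.

\smallskip
\noindent{\it Ax's theorem} (Ax, 1971). If $n\geqslant1$ and $y_1,\ldots,y_n\in t\,\C[[t]]$ are linearly independent over $\mathbb{Q}$, then $\C(y_1,\ldots,y_n,e^{y_1},\ldots,e^{y_n})$ has transcendence degree at least $n+1$ over $\C$.

\smallskip
\noindent{\it The Weierstrass finiteness theorem} (Greuel et al., 2007, Chapter I, Section 1). Let $\Phi(x;\theta)$ be holomorphic near $(x_*,\theta_*)$, and let $x_*$ be an isolated zero of $\Phi(\cdot\,;\theta_*)$. Then the ring of holomorphic germs at $(x_*,\theta_*)$, modulo the components of $\Phi$, is a finitely generated module over the ring of holomorphic germs at $\theta_*$.

\begin{lem}\label{lem5}
Under {\it Condition 3}, every zero of $\Phi(\cdot\,;\theta)$ in $\C^p$ is isolated.
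\end{lem}

\noindent{\it Proof:} \ Otherwise the zero set contains a non-constant holomorphic curve germ $x_*+x(t)$ with $x(0)=0$. Put $y_k(t)=\beta_k^\top x(t)$ for $1\leqslant k\leqslant m$. Let the rows of an integer $l\times m$ matrix $N$ form a basis of the rational linear relations among the $y_k$. Then $NBx(t)=0$.

If $l\geqslant p$, then {\it Condition 3} forces $x(t)=0$. Hence $l<p$. Completing $N$ to an integer matrix of rank $p$ shows that $NB$ has rank $l$. So $x(t)$ lies in a subspace of dimension $p-l$, and $\C(y_1,\ldots,y_m)$ has transcendence degree at most $p-l$.

The equation $\Phi=0$ gives $p$ independent linear relations among $1,e^{y_1},\ldots,e^{y_m}$. Their span therefore has dimension at most $m+1-p$, and it contains $1$. So $\C(e^{y_1},\ldots,e^{y_m})$ has transcendence degree at most $m-p$. The two fields together have transcendence degree at most $m-l$. But $m-l\geqslant1$ of the $y_k$ are linearly independent over $\mathbb{Q}$, and Ax's theorem gives at least $m-l+1$. This is a contradiction.\qed

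\begin{lem}\label{lem6}
There are a bounded open set $\cN\supset\cB$ and constants $K,n_0$ with the following property. For all $B\in\cN$, all $C$ and all $n\geqslant n_0$, some real polynomial map $P$ of degree at most $n$ satisfies
\[
\|\Phi(x;\theta)-P(x)\|\leqslant\frac{K^n}{n!}\,\|\Phi(x;\theta)\|,\qquad x\in\cX .
\]
\end{lem}

\noindent{\it Proof:} \ The matrices $C$ form a compact set. It therefore suffices to treat real $\theta$ near a fixed $\theta_*=(B_*,C_*)$ with $B_*\in\cB$.

By Lemma \ref{lem5}, $\Phi(\cdot\,;\theta_*)$ has finitely many zeros in $\cX$. At each of them, apply the finiteness theorem, and then the Cayley--Hamilton theorem to multiplication by the coordinate $x_j$. We obtain a monic polynomial in $x_j$, with coefficients holomorphic in $\theta$, that belongs to the ideal generated by $\Phi$. Its modulus is at most $K\|\Phi\|$ for $x$ near that zero and $\theta$ near $\theta_*$. For real $x$ and $\theta$, the bound survives taking real parts of the coefficients.

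Let $R_j$ be the product of these real polynomials over the zeros. If there is no zero, let $R_j=x_j$. Outside fixed neighbourhoods of the zeros, $\|\Phi\|$ is bounded below on $\cX$ for $\theta$ near $\theta_*$. Thus $R_j$ is monic of a fixed degree $n_j\geqslant1$, it has bounded coefficients, and
\begin{equation}\label{monic}
|R_j(x_j;\theta)|\leqslant K\|\Phi(x;\theta)\|,\qquad x\in\cX,\quad1\leqslant j\leqslant p .
\end{equation}

Divide $x_j^i$ by $R_j$. By induction on $i$, the absolute values of the coefficients of the quotient and of the remainder sum to at most $K^{i+1}$. For a multi-index $b$, let $r_b(x)$ be the product over $j$ of the remainders of $x_j^{b_j}$. Its degree is at most $n_0=\sum_jn_j$, and its coefficients are bounded by $K^{|b|+1}$. Expanding the product and using (\ref{monic}) gives
\[
|x^b-r_b(x)|\leqslant K^{|b|+1}\sum_j|R_j(x_j;\theta)|\leqslant K^{|b|+1}\|\Phi(x;\theta)\|,\qquad x\in\cX .
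\]
The Taylor coefficients $\varphi_b$ of $\Phi$ at the origin satisfy $\sum_{|b|=i}\|\varphi_b\|\leqslant K^{i+1}/i!$. Hence, for $n\geqslant n_0$,
\[
P(x)=\sum_{|b|\leqslant n}\varphi_bx^b+\sum_{|b|>n}\varphi_br_b(x)
\]
converges coefficientwise to a polynomial map of degree at most $n$. It satisfies $\|\Phi-P\|\leqslant\|\Phi\|\sum_{i>n}K^i/i!$ on $\cX$. Enlarging $K$ finishes the proof.\qed

\medskip
\noindent{\it Proof of Theorem \ref{thm2}:} \ Take $\cN$ from Lemma \ref{lem6} if $m\geqslant p$. Otherwise take any bounded open set containing $\cB$. Put
\[
\sigma_k=\frac{e^{\alpha_k}}{\sum_je^{\alpha_j}},\qquad\omega(x)=\Big(\sum_k\sigma_ke^{\beta_k^\top x}\Big)^{-1}.
\]
Then $S_v=\omega\sum_kc_ke^{\beta_k^\top x}$ with $c_k=v_k\sigma_k/\pi_k$.

The $\sigma_k$ form a probability vector and $B$ is bounded. So $\omega$ is uniformly bounded below on $\cX$. It is also holomorphic and uniformly bounded on a fixed bounded complex neighbourhood of $\cX$ on which all $|\operatorname{Im}\beta_k^\top x|\leqslant1$, because the denominator has real part bounded below there. Chebyshev expansion in each coordinate gives a real polynomial $\omega_n$ of degree at most $n$ with
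\begin{equation}\label{omega}
|\omega-\omega_n|\leqslant Ke^{-cn}\omega\quad\text{on }\cX,
\end{equation}
uniformly in $B\in\cN$ and in the intercepts. Let $n=\lfloor D/2\rfloor$. We may assume that $n$ is large, by increasing the constant in the theorem.

Suppose that $m\geqslant p$. Consider the $p$-dimensional space of directions spanned by eigenvectors for $\lambda_{m-p+1},\ldots,\lambda_m$. On this space,
\[
\E(S_v-\Pi S_v)^2\geqslant(1-\lambda_{m-p+1})\,\E S_v^2 .
\]
Choose a basis of it whose coefficient vectors $(c_k)$ are orthonormal, and use these as the rows of $C$. The corresponding vector of scores is $S=\omega\Phi$. By Lemma \ref{lem6} and (\ref{omega}), $\|S-\omega_nP\|\leqslant Ke^{-cn}\|S\|$ at every point of $\cX$. The degree of $\omega_nP$ is at most $D$. Therefore
\[
(1-\lambda_{m-p+1})\,\E\|S\|^2\leqslant\E\|S-\Pi S\|^2\leqslant\E\|S-\omega_nP\|^2\leqslant K^2e^{-2cn}\,\E\|S\|^2 .
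\]
Regularity gives $\E\|S\|^2>0$, and the claim follows.

Suppose that $m<p$, so that the claim concerns $\lambda_1$. For $v=(-1,1,0,\ldots,0)$, the score is a constant multiple of $\omega(e^\xi-1)$, where $\xi=\beta_1^\top x-\log Z_1$. We have $|\xi|\leqslant K$ on $\cX$, uniformly in $F_0$ and $B\in\cN$. On this range $|e^\xi-1|\geqslant e^{-K}|\xi|$. The Taylor polynomial of $e^\xi-1$ of degree $n$ thus has relative error at most $e^{2K}K^n/n!$. Together with (\ref{omega}), this gives $\E(S_v-\Pi S_v)^2\leqslant K^2e^{-2cn}\,\E S_v^2$. The claim follows from $\lambda_1\geqslant\cI_h(v)/\cI(v)$.\qed

\medskip
\noindent{\it Proof of Corollary \ref{cor1}:} \ Theorem \ref{thm2} gives the value one for $j\leqslant m-s+1$. It also gives $\Delta_{h_D}\leqslant s-1$ in all the models once $Ke^{-cD}<1$. This completes the proof if $s=1$. If $s\geqslant2$, the set $\cB$ is not contained in the zero set of a non-zero polynomial. For each $h$, Theorem \ref{thm1} then supplies a regular model with $B\in\cB$ and $\Delta_h\geqslant s-1$. In that model $\lambda_j(h)=0$ for $j>m-s+1$.\qed

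\medskip
\noindent{\it Proof of Corollary \ref{cor2}:} \ Take $B\in\cB$, $F_0$ and $\vartheta$ from Theorem \ref{thm1}. Mix each of the vectors $(0,1,0,\ldots,0)$ and $(\vartheta,0,1-\vartheta,0,\ldots,0)$ with the uniform probability vector, giving the latter weight $\epsilon$. The two resulting regular models have the same $F_0,\ldots,F_m$ and the same $\mu$, so $T$ has the same distribution in both. Their marginal case proportions differ by $(1-\epsilon)\vartheta>(1-\epsilon)^2$. By the triangle inequality, one of the two risks is at least $(1-\epsilon)^2/2$. Let $\epsilon\downarrow0$.\qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Ax, J. (1971). On Schanuel's conjectures. {\it Ann. of Math.} {\bf 93}, 252--268.

Bun, M. \& Juvekar, M. (2026). UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634.

Dai, C.-S. \& Shao, J. (2026). Fused multinomial logistic regression utilizing summary-level external machine-learning information. arXiv:2604.03939.

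Dussap, B., Blanchard, G. \& Ch\'erief-Abdellatif, B.-E. (2023). Label shift quantification with robustness guarantees via distribution feature matching. arXiv:2306.04376.

Garg, S., Wu, Y., Balakrishnan, S. \& Lipton, Z. C. (2020). A unified view of label shift estimation. arXiv:2003.07554.

Greuel, G.-M., Lossen, C. \& Shustin, E. (2007). {\it Introduction to Singularities and Deformations}. Springer.

J\'arai, A. (2005). {\it Regularity Properties of Functional Equations in Several Variables}. Springer.

Kechris, A. S. (1995). {\it Classical Descriptive Set Theory}. Springer.

Lipton, Z. C., Wang, Y.-X. \& Smola, A. (2018). Detecting and correcting for label shift with black box predictors. {\it Proc. 35th International Conference on Machine Learning}.

Minsky, M. \& Papert, S. (1969). {\it Perceptrons}. MIT Press.

Prentice, R. L. \& Pyke, R. (1979). Logistic disease incidence models and case-control studies. {\it Biometrika} {\bf 66}, 403--411.

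Qin, J., Zhang, H., Li, P., Albanes, D. \& Yu, K. (2015). Using covariate-specific disease prevalence information to increase the power of case-control studies. {\it Biometrika} {\bf 102}, 169--180.

Quan, Z., Lin, Y., Chen, K. \& Yu, W. (2024). Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.

Shi, H., Liu, X., Zheng, M. \& Yu, W. (2024). Statistical inference for case-control logistic regression via integrating external summary data. arXiv:2405.20655.

Stein, E. M. (1993). {\it Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press.

Taylor, M. E. (1991). {\it Pseudodifferential Operators and Nonlinear PDE}. Birkh\"auser.

Timorin, V. (2011). Planarizations and maps taking lines to linear webs of conics. arXiv:1108.1612.

\endgroup
\end{document}
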